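\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\T}{^{\mathsf T}}
\title{Spectrally weighted tests for the $k$ sample Behrens--Fisher problem in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cao, Park and He derived the size and power of a Euclidean distance test for the equality of $k$ high dimensional means under unequal covariances. If the covariance matrix $\Omega$ of the sample contrasts were known, power could be gained by weighting the contrasts with a function $a(\gamma\Omega)$, such as a ridge inverse. We determine when this gain is available with unknown covariances. Under a kurtosis bound, an explicit test has the same asymptotic power function as the Gaussian known-covariance test whenever $d=\tr\{\gamma^2\Omega^2(I+\gamma^2\Omega^2)^{-1}\}$ is $o(N)$, where $N$ is the smallest sample size. There is no further condition on the dimension, the number of groups or the ratios of the sample sizes, and no spiked structure is assumed. Conversely, for every $c>0$, no test achieves this uniformly over $d\le cN$. The case $\gamma=0$ gives the power function of Cao, Park and He. A version requiring no choice of $\gamma$ is asymptotically never less powerful than their test, and under their own assumptions it can detect signals that are smaller by a power of $N$.
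\end{abstract}

\section{Introduction}

Genomic, imaging and financial studies often record far more variables than subjects, and these variables tend to be strongly correlated. A basic task is to compare several populations. Given $n_l$ observations in $\mathbb R^p$ with mean $\mu_l$ and covariance matrix $\Sigma_l$, $l=1,\dots,k$, the $k$ sample Behrens--Fisher problem is to test
\begin{equation}\label{hyp}
H_0:\ \mu_1=\dots=\mu_k\quad\text{against}\quad H_1:\ \mu_l\ne\mu_s\text{ for some }l,s,
\end{equation}
when the $\Sigma_l$ are unknown and may differ.

Tests based on Euclidean distance go back to Bai and Saranadasa (1996) and Chen and Qin (2010). For \eqref{hyp}, Hu et al.\ (2017) and Cao, Park and He (2017) proved asymptotic normality and found the power functions, assuming a factor model, comparable sample sizes and no dominant eigenvalue. Later work improved the calibration. Zhang, Zhou and Guo (2022) used chi-square mixtures, and for two samples Wang and Xu (2022) and Wang (2026a) obtained the correct level under arbitrary covariances. These tests retain the power of the unweighted statistic, whose noise level is the Frobenius norm of the covariance matrix. A small proportion of large eigenvalues can therefore hide a strong signal.

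Weighting by the covariance matrix reduces this noise. Regularized Hotelling tests were studied by Chen et al.\ (2011), Li et al.\ (2020) and Li, Aue and Paul (2020), for a common covariance matrix and $p$ proportional to the sample size. Hagrass, Sriperumbudur and Li (2024) obtained minimax rates for spectrally regularized kernel tests. Their conditions keep the first order effective dimension, $d_1$ in Section 2.1, at most of the order of the sample size. In much larger dimension, Aoshima and Yata (2018) and Wang and Xu (2018) removed a fixed number of spiked eigenvalues. See also Wang (2026b) for a recent covariance-weighted two sample test.

The aim of this paper is to find how much spectral weighting can be learned without loss when no structure is assumed. The answer depends only on the second order effective dimension $d$. The known-covariance power is attained if $d=o(N)$ (Theorem 2), even though $p/N$ and $d_1/N$ may be arbitrarily large, and the range $o(N)$ cannot be enlarged (Theorem 3). To our knowledge this is new even for two normal samples with equal covariances. Theorem 4 gives a single test that asymptotically dominates the test of Cao, Park and He.

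Several ingredients are borrowed. Inner products between two independent subsamples form the cross data matrix of Yata and Aoshima (2010). Learning the weights on a separate subsample follows Hagrass et al.\ (2024). The calibration by random signs follows Wang and Xu (2019, 2022), and we claim no novelty for it. The least favourable priors and the weights $(1-s)_+$ come from Gaussian signal detection (Ermakov, 1990), and Theorem 4 uses the power enhancement principle of Fan, Liao and Yao (2015). The new steps are the weight estimator, its analysis in Lemma 3.1, and the converse in Theorem 3(ii).

Section 2 sets out the notation, model and assumptions. Section 3 defines the test and states the results. Section 4 compares it with existing tests, and Section 5 concludes. The main proofs are in the Appendix.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function and $\xi_\alpha=\Phi^{-1}(1-\alpha)$. Let $n=\sum_ln_l$, $\lambda_l=n_l/n$ and $N=\min_ln_l$. Limits are taken as $N\to\infty$ along an arbitrary sequence of problems, in which $k$, $p$ and all distributions may vary.

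Let $(x_l)_l\in\mathbb R^{kp}$ be the vector obtained by stacking $x_1,\dots,x_k$, and put
\[
H=\big(\delta_{ls}-\sqrt{\lambda_l\lambda_s}\big)_{l,s}\otimes I_p,\qquad
\theta=H(\sqrt{n_l}\,\mu_l)_l,\qquad
\Omega=H\operatorname{diag}(\Sigma_1,\dots,\Sigma_k)H .
\]
Thus $\theta$ and $\Omega$ are the mean and covariance matrix of $H(\sqrt{n_l}\,\overline X_l)_l$, and $H_0$ says that $\theta=0$. With $\widetilde\mu=\sum_l\lambda_l\mu_l$,
\begin{equation}\label{ident}
\|\theta\|^2=\sum_ln_l\|\mu_l-\widetilde\mu\|^2,\qquad
\tr\Omega^2=\sum_l(1-\lambda_l)^2\tr\Sigma_l^2+\sum_{l\ne s}\lambda_l\lambda_s\tr(\Sigma_l\Sigma_s).
\end{equation}
We assume $\Omega\ne0$. Its eigenvalues are $\omega_1\ge\omega_2\ge\cdots$, with orthonormal eigenvectors $e_j$.

A \emph{filter} is a Lipschitz function $a:[0,\infty)\to[0,\infty)$, differentiable at $0$, such that $a(0)=1$ and $sa(s)$ has a finite limit as $s\to\infty$. Examples are the \emph{ridge filter} $1/(1+s)$ and the \emph{Pinsker filter} $(1-s)_+$. For a fixed filter and a scale $\gamma\ge0$, which may depend on $N$, define
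\[
A=a(\gamma\Omega),\qquad\beta_j=\omega_ja(\gamma\omega_j),\qquad\sigma^2=2\sum_j\beta_j^2,
\]
\[
v^2=\sum_j\frac{\omega_j^2}{1+\gamma^2\omega_j^2},\qquad d=\gamma^2v^2,\qquad
\Delta_\gamma=\theta\T(I+\gamma\Omega)^{-1}\theta .
\]
The usual effective dimension is $d_1=\sum_j\gamma\omega_j/(1+\gamma\omega_j)$. One always has $d\le2d_1$, while $d_1/d$ is unbounded.

Our benchmark is the \emph{oracle power}
\[
\pi(\theta)=P(G\T AG>c),\qquad G\sim N(\theta,\Omega),
\]
where $c$ is chosen so that $\pi(0)=\alpha$. It is the power of the weighted test for normal data with known covariance matrices.

\subsection{Model}
The observations $X_{li}$, $1\le i\le n_l$, $1\le l\le k$, are independent, and identically distributed within each group. The matrices $\Sigma_l$ may be singular. No factor representation is imposed.

\subsection{Assumptions}
The test reserves $4r$ observations from each group for learning $A$, where $1\le r\le N/8$. We use three conditions.
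\begin{itemize}
\item[(B1)] For a fixed $\kappa\ge3$, $\E\{u\T(X_{l1}-\mu_l)\}^4\le\kappa(u\T\Sigma_lu)^2$ for all $u$ and $l$.
\item[(B2)] $r\to\infty$, $r=o(N)$ and $d=o(r)$.
\item[(B3)] $v=O(\sigma)$ and $\Delta_\gamma=O(\sigma+\theta\T A\theta)$.
\end{itemize}
The factor model of Cao, Park and He implies (B1). An $r$ satisfying (B2) exists exactly when $d=o(N)$: if $d\le d_N=o(N)$, take $r=\lceil\{N(1+d_N)\}^{1/2}\rceil$. Condition (B3) prevents the filter from annihilating almost all of the noise or the signal. It holds automatically, for all $\Omega$ and $\theta$, if $\gamma=0$ or if $a$ is the ridge filter, because then $v\le\sigma\le\sqrt2v$ and $\Delta_\gamma=\theta\T A\theta$.

\section{Main results}

\subsection{The proposed test statistic}
The vectors
\[
z_i=2^{-1/2}H(X_{l,2i-1}-X_{l,2i})_l,\qquad i=1,\dots,2r,
\]
are i.i.d.\ with mean zero and covariance matrix $\Omega$. Let $Z_1$ have rows $z_i\T/\sqrt r$, $i\le r$, and let $Z_2$ have rows $z_i\T/\sqrt r$, $i>r$. In very high dimension the nonzero eigenvalues of $S_1=Z_1\T Z_1$ are inflated by about $\tr\Omega/r$, owing to the diagonal of $Z_1Z_1\T$, so $a(\gamma S_1)$ is a poor substitute for $A$. We work instead with the $r\times r$ matrices
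\[
K=\gamma Z_1Z_2\T,\qquad J=(I+KK\T)^{-1}.
\]
By the definition of a filter, the formula
\[
F\Big(\frac1{1+s^2}\Big)=\frac{(1+s^2)a(s)-1}{s},\qquad s>0,
\]
defines a function $F$ that extends continuously to $[0,1]$. Set
\begin{equation}\label{Ahat}
\widetilde A=I+\gamma Z_1\T J\{F(J)Z_1-KZ_2\},\qquad\widehat A=(\widetilde A+\widetilde A\T)/2 .
\end{equation}
For instance, $a(s)=1/(1+s^2)$ gives $F=0$ and $\widetilde A=(I+\gamma^2S_1S_2)^{-1}$, where $S_2=Z_2\T Z_2$. The matrix $\widehat A$ can be indefinite and far from $A$ in operator norm. It is nevertheless accurate in the three quantities that govern a quadratic test.

\begin{lemma}\label{key}
Under (B1) and (B2),
\begin{align*}
\|\Omega^{1/2}(\widehat A-A)\Omega^{1/2}\|_F&=o_P(v),\\
\|\Omega^{1/2}(\widehat A-A)\theta\|^2&=o_P(v\Delta_\gamma),\\
\theta\T(\widehat A-A)\theta&=o_P(\Delta_\gamma).
\end{align*}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

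Let $m=\lfloor\sqrt N\rfloor$. From the unused observations of group $l$, form $m$ disjoint blocks of size $b_l=\lfloor(n_l-4r)/m\rfloor$, with means $\overline X_l^{(1)},\dots,\overline X_l^{(m)}$. The vectors
\[
Y_i=H\big(\sqrt{n_l/m}\;\overline X_l^{(i)}\big)_l,\qquad i=1,\dots,m,
\]
are i.i.d.\ with mean $\theta/\sqrt m$, and they are independent of $\widehat A$. For $\varepsilon\in\{-1,1\}^m$ put
\begin{equation}\label{stat}
T_\gamma(\varepsilon)=\frac1m\sum_{i\ne j}\varepsilon_i\varepsilon_jY_i\T\widehat AY_j,\qquad T_\gamma=T_\gamma(1,\dots,1).
\end{equation}
The proposed test rejects $H_0$ when
\[
\widehat p_\gamma:=2^{-m}\#\{\varepsilon:T_\gamma(\varepsilon)\ge T_\gamma\}\le\alpha .
\]
For $\gamma=0$ we have $\widehat A=I$, and $T_0$ is a block version of the statistic of Cao, Park and He.

\subsection{Asymptotic size and power of the proposed test}
The level is controlled whether or not $\widehat A$ is accurate.

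\begin{theorem}\label{size}
Under (B1) and $H_0$, $P(\widehat p_\gamma\le\alpha)\le\alpha+o(1)$ for every choice of $\gamma$ and $r$. If each $X_{l1}-\mu_l$ is symmetrically distributed, the bound holds without the $o(1)$ term.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Our main result gives the power function.

\begin{theorem}\label{power}
Under (B1)--(B3),
\begin{equation}\label{oracle}
P(\widehat p_\gamma\le\alpha)=\pi(\theta)+o(1).
\end{equation}
In particular the size tends to $\alpha$. If moreover
\begin{equation}\label{flat}
\max_j\beta_j=o(\sigma),
\end{equation}
then the power is $\Phi(-\xi_\alpha+\theta\T A\theta/\sigma)+o(1)$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{corollary}\label{cph}
Let $\gamma=0$, $r\to\infty$ and $r=o(N)$. If (B1) holds and $\omega_1^2=o(\tr\Omega^2)$, then the power is
\begin{equation}\label{old}
\Phi\big(-\xi_\alpha+\|\theta\|^2/\sqrt{2\tr\Omega^2}\,\big)+o(1).
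\end{equation}
\end{corollary}

By \eqref{ident}, this is the power function of Cao, Park and He. Their assumptions imply those of the corollary, because $\omega_1^4\le\max_l\tr\Sigma_l^4$ and, for fixed $k$ and comparable sample sizes, $\tr\Omega^2\asymp\tr(\sum_l\Sigma_l)^2$.

The next theorem shows that neither the power nor the range of $d$ can be improved. For fixed $h>0$ let $u_j=2h\beta_j/\sigma$, and let $\Theta_h$ be the set of vectors $\sum_j\pm\sqrt{u_j\omega_j}\,e_j$. Each of them has $\theta\T A\theta=h\sigma$ and, by the Cauchy--Schwarz inequality, $\Delta_\gamma\le\sqrt2hv$.

\begin{theorem}\label{lower}
Let the observations be normal, and let $a$ be any filter.

(i) Assume \eqref{flat}. Any test of size at most $\alpha+o(1)$, even one that uses the true covariance matrices, has minimum power at most $\Phi(-\xi_\alpha+h)+o(1)$ over the alternatives with $\theta\in\Theta_h$.

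(ii) Let $c>0$, $k=2$, $n_1=n_2=N$ and $\gamma=1$. There are classes $\mathcal S_N$ of positive definite matrices $\Sigma_1=\Sigma_2$ on which $d\le cN$, and on which $v=O(\sigma)$ and \eqref{flat} hold uniformly, with the following property. No sequence of tests has both size at most $\alpha+o(1)$ and power at least $\pi(\theta)-o(1)$, uniformly over $\mathcal S_N$ and over the alternatives with $\theta\in\Theta_1$.
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Finally we remove the choice of $\gamma$. Use the ridge filter and put
\[
\widehat\sigma_\gamma^2=\frac2{m^2}\sum_{i\ne j}(Y_i\T\widehat AY_j)^2,\qquad
\mathcal D=\big\{2^i:\ i\in\mathbb Z,\ \tfrac12\le2^i\|Z_1Z_2\T\|_F\le N^{\log N}\big\}.
\]
The \emph{combined test} rejects if $\widehat p_0\le\alpha$, or if $T_\gamma>12\,\widehat\sigma_\gamma\log\log N$ for some $\gamma\in\mathcal D$.

\begin{theorem}\label{adapt}
Assume (B1), $r\to\infty$ and $r=o(N)$.

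(i) The size of the combined test tends to $\alpha$.

(ii) At every alternative its power is at least the oracle power for $\gamma=0$, minus $o(1)$.

(iii) Its power tends to one if there is a sequence $\gamma\ge0$ with $d=o(r)$, $\gamma\|\Omega\|_F\le N^{O(1)}$ and $\Delta_\gamma/(v\log\log N)\to\infty$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\section{Theoretical comparisons}

\subsection{Comparison with the unweighted test}
As in Cao, Park and He, we measure asymptotic relative efficiency by the ratio of signal-to-noise ratios,
\[
\operatorname{ARE}=\frac{\theta\T A\theta/\sigma}{\|\theta\|^2/\sqrt{2\tr\Omega^2}} .
\]
By Theorem 3(i) with $\gamma=0$, no test improves strictly on \eqref{old} at all alternatives. The quotient $\theta\T\Omega\theta/\|\theta\|^2$ identifies classes on which an improvement is possible, and the Pinsker filter gives the largest one.

\begin{corollary}\label{pinsker}
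Use the Pinsker filter, and assume (B1), (B2), $v=O(\sigma)$ and \eqref{flat}. Fix $h>0$ and let
\[
\nu=\frac{\sum_j\omega_j^2\beta_j}{\sum_j\omega_j\beta_j},\qquad
\rho=\frac{2h}\sigma\sum_j\omega_j\beta_j,\qquad
\Theta=\{\theta:\|\theta\|^2=\rho,\ \theta\T\Omega\theta\le\nu\rho\}.
\]
The minimum power of the proposed test over $\Theta$ tends to $\Phi(-\xi_\alpha+h)$. This is the best possible for normal data, even with known covariances. At every $\theta\in\Theta$,
\[
\operatorname{ARE}\ge\frac{(\sum_j\omega_j^2)^{1/2}(\sum_j\beta_j^2)^{1/2}}{\sum_j\omega_j\beta_j}\ge1 .
\]
\end{corollary}
\begin{proof}
We have $1-\gamma\nu=\sum\beta_j^2/\sum\omega_j\beta_j$. Since $a(s)\ge1-s$, it follows that $\theta\T A\theta\ge\rho(1-\gamma\nu)=h\sigma$ on $\Theta$, which gives the bound on the ARE. Since $\beta_j=0$ unless $\gamma\omega_j<1$, the Cauchy--Schwarz inequality gives $\Delta_\gamma\le\rho\le2hv$. Hence (B3) holds and Theorem 2 applies. Finally $\Theta_h\subset\Theta$, so Theorem 3(i) applies.
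\end{proof}

As $\gamma$ varies, $\nu$ takes every value strictly between the smallest positive eigenvalue of $\Omega$ and $\tr\Omega^3/\tr\Omega^2$. The next corollary shows that the combined test can discount any $o(r)$ leading eigenvalues, with no eigengap.

\begin{corollary}\label{tail}
In the setting of Theorem 4, let $\theta\T\Omega\theta\le\nu\|\theta\|^2$ and $1\le j=o(r)$. Put $\rho_j^2=j\nu^2+\sum_{i>j}\omega_i^2$, and suppose that $\|\Omega\|_F\le N^{O(1)}\rho_j$. If $\|\theta\|^2/(\rho_j\log\log N)\to\infty$, the power of the combined test tends to one.
\end{corollary}
\begin{proof}
Take $\gamma=\sqrt j/\rho_j$. Then $v^2\le2\rho_j^2$ and $d\le2j$. By Jensen's inequality, $\Delta_\gamma\ge\|\theta\|^2/(1+\gamma\nu)\ge\|\theta\|^2/2$.
\end{proof}

For example, take two normal samples of size $N$ in dimension $p=N^5$. Let their common covariance matrix have $\lfloor\sqrt N\rfloor$ eigenvalues anywhere in $[N^3,2N^3]$ and all others equal to one. Let $\mu_1-\mu_2$ lie in the unit eigenspace, with $\|\theta\|^2=h\sqrt{2p}$. All assumptions of Cao, Park and He hold, and the power \eqref{old} tends to $\alpha$. With the ridge filter and $\gamma=N^{-2.1}$ we have $d\sim N^{0.8}$, $d_1\sim N^{2.9}$ and $\sigma^2\sim2p$. For $r\sim N^{0.9}$ the power of the proposed test tends to $\Phi(-\xi_\alpha+h)$, and the ARE is of order $N^{3/4}$.

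\subsection{Comparison with plug-in weights}
In this example the indefiniteness of $\widehat A$ is essential. Let $Z$ have $q$ independent $N(0,\Omega)$ rows, with $q\omega_1=o(\tr\Omega)$, and let $\Pi$ project onto their span. Let $B\succeq0$ be any matrix that acts as the identity on the orthogonal complement. This covers every nonnegative function of the sample covariance matrix with value one at zero.

The standard bound $\|ZZ\T-(\tr\Omega)I\|=O_P(\sqrt{q\tr\Omega^2}+q\omega_1)$ gives
\[
\tr(\Pi\Omega^2)\le\frac{\tr(Z\Omega^2Z\T)}{\lambda_{\min}(ZZ\T)}=O_P\Big(\frac{q\tr\Omega^3}{\tr\Omega}\Big)=o_P(\tr\Omega^2).
\]
Since $B\succeq I-\Pi$,
\[
\|\Omega^{1/2}B\Omega^{1/2}\|_F\ge\tr(B\Omega^2)/\|\Omega\|_F\ge\{1-o_P(1)\}\|\Omega\|_F .
\]
Thus, in the example, no choice of regularization in a plug-in ridge inverse brings the noise level below that of the unweighted test, even if all residuals are used.

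\section{Concluding remarks}
In the $k$ sample Behrens--Fisher problem, a spectral weight can be learned at no asymptotic cost uniformly over $d\le d_N$ if and only if $d_N=o(N)$. The proofs of Theorems 1, 2 and 4 use only the linearity of $H$. They therefore apply to other contrasts, including the equally weighted contrasts of Hu et al.\ (2017).

The power results are asymptotic, and we have not studied the finite sample cost of reserving $4r$ observations per group. We do not claim that the factor $\log\log N$ in Theorem 4 is optimal. The exact loss of power when $d$ is proportional to $N$ is not determined here.

\appendix
\section*{Appendix}
Call a random vector $\zeta$ \emph{standard} if it has mean zero and identity covariance matrix, and $\E(u\T\zeta)^4\le\kappa\|u\|^4$ for all $u$. Since $\kappa\ge3$, the inequality in (B1) is preserved under linear maps and independent sums. A centred vector with covariance matrix $\Omega$ that satisfies it can be written as $\Omega^{1/2}\zeta$ with $\zeta$ standard, by adding an independent normal component on $\ker\Omega$. The letter $C$ denotes constants that do not depend on $N$.

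\section{Proof of Lemma \ref{key}}
Part (ii) of the following lemma is a familiar lower bound for sample covariance matrices; compare Koltchinskii and Mendelson (2015).

\begin{lemma}\label{iso}
Let $U$ have rows $\zeta_i\T/\sqrt r$, $i\le r$, where the $\zeta_i$ are i.i.d.\ standard. Let $D$ be a fixed matrix and $z$ a fixed vector.

(i) $\E\|D\T(U\T U-I)z\|^2\le\kappa\|D\|_F^2\|z\|^2/r$.

(ii) If $\|D\|\le1$, then $D\T(I-U\T U)D\preceq I/2$ with probability at least $1-32\sqrt{\kappa/r}\,\|D\|_F$.
\end{lemma}
\begin{proof}
For (i), sum the bound $\E(D_j\T\zeta)^2(z\T\zeta)^2\le\kappa\|D_j\|^2\|z\|^2$ over the columns $D_j$ of $D$.

For (ii), let $\psi(y)=\min(y^2,\kappa)$. This function is $2\sqrt\kappa$-Lipschitz, and $0\le y^2-\psi(y)\le y^4/(4\kappa)$. Hence $\E\psi(\zeta\T Dx)\ge\|Dx\|^2-1/4$ for $\|x\|\le1$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\varepsilon_i$,
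\[
\E\sup_{\|x\|\le1}\Big|\frac1r\sum_i\psi(\zeta_i\T Dx)-\E\psi(\zeta\T Dx)\Big|
\le8\sqrt\kappa\,\E\Big\|\frac1r\sum_i\varepsilon_iD\T\zeta_i\Big\|\le8\sqrt{\kappa/r}\,\|D\|_F .
\]
Apply Markov's inequality at level $1/4$.
\end{proof}

Lemma \ref{key} is trivial for $\gamma=0$. Otherwise, multiplying the data by $\sqrt\gamma$ reduces it to $\gamma=1$, so that $d=v^2$. Write $Z_1=U\Omega^{1/2}$ and $Z_2=V\Omega^{1/2}$, where $U$ and $V$ are independent matrices as in Lemma \ref{iso}. Put
\[
W=U\Omega,\quad J_0=(I+WW\T)^{-1},\quad R=(I+\Omega^2)^{-1},\quad|x|^2=x\T Rx,\quad\delta=\sqrt{d/r}.
\]
Then $K=WV\T$ and $\delta\to0$. We compare $w\in\mathbb R^r$ with $z\in\mathbb R^{kp}$ through the seminorm
\[
\mathcal E(w,z)=\big(\|w-Uz\|^2+\|W\T w-\Omega z\|^2\big)^{1/2}.
\]

\medskip\noindent\emph{Step 1: a good event.} Define
\[
\mathcal G_1=\{I+W\T W\succeq\tfrac12R^{-1},\ \tr(W\T J_0W)\le\delta r\},\qquad
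\mathcal G=\mathcal G_1\cap\{J^{-1}\succeq\tfrac12J_0^{-1}\}.
\]
The first condition fails with probability $O(\delta)$, by Lemma \ref{iso}(ii) with $D=\Omega R^{1/2}$. The map $X\mapsto\tr\{X(I+X)^{-1}\}$ is concave on positive semidefinite matrices, and $\E W\T W=\Omega^2$. Hence $\E\tr(W\T J_0W)\le d$, and the second condition fails with probability at most $\delta$. For the third, apply Lemma \ref{iso}(ii) to $V$, conditionally on $U$, with $D=W\T J_0^{1/2}$. Altogether $P(\mathcal G)\ge1-C\sqrt\delta$.

\medskip\noindent\emph{Step 2: the resolvent.} For fixed $x,y$, let $w=J(Ux+KVy)$ and $z=R(x+\Omega y)$. We claim that
\begin{equation}\label{res}
\E\,1_{\mathcal G}\,\mathcal E(w,z)^2\le C\delta\,(|x|^2+|y|^2).
\end{equation}
Put $b_0=y-\Omega z=R(y-\Omega x)$. Then $z=x+\Omega b_0$ and $\|z\|^2+\|b_0\|^2=|x|^2+|y|^2$. Put also $w_0=J_0(Ux+Wy)$ and $b=y-W\T w_0$, so that $w_0=Ux+Wb$. These relations give
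\[
w_0-Uz=W(b-b_0),\qquad W\T w_0-\Omega z=b_0-b,
\]
and therefore $(I+W\T W)(b-b_0)=\Omega(I-U\T U)z$. On $\mathcal G_1$ it follows that
\[
\mathcal E(w_0,z)^2=(b-b_0)\T(I+W\T W)(b-b_0)\le2\|R^{1/2}\Omega(I-U\T U)z\|^2 .
\]
By Lemma \ref{iso}(i), the right side has mean at most $2\kappa\delta^2\|z\|^2$. In particular $\E1_{\mathcal G_1}\|b\|^2\le C(|x|^2+|y|^2)$.

Next, $J^{-1}(w-w_0)=W(V\T V-I)b$. On $\mathcal G$ we have $J_0^{-1}\preceq2J^{-1}$ and $J\preceq2J_0$, so
\[
\mathcal E(w-w_0,0)^2=(w-w_0)\T J_0^{-1}(w-w_0)\le4\|J_0^{1/2}W(V\T V-I)b\|^2 .
\]
The vector $b$ and the event $\mathcal G_1$ depend only on $U$. By Lemma \ref{iso}(i), on $\mathcal G_1$ the right side has conditional mean at most $4\kappa\delta\|b\|^2$ given $U$. The triangle inequality now proves \eqref{res}.

\medskip\noindent\emph{Step 3: continuous functions of the resolvent.} On $\mathcal G$, $\mathcal E(Jw,0)^2\le2w\T Jw\le2\|w\|^2$ for every $w$. Hence
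\[
\mathcal E(J^{i+1}Uy,R^{i+1}y)\le\mathcal E(JUR^iy,R^{i+1}y)+\sqrt2\,\mathcal E(J^iUy,R^iy).
\]
By \eqref{res} and induction, $\E1_{\mathcal G}\mathcal E(J^iUy,R^iy)^2\le C_i\delta|y|^2$ for each $i\ge1$.

Now let $f$ be a function with $|f|\le\epsilon$ on $[0,1]$. On $\mathcal G$,
\[
\mathcal E(Jf(J)Uy,0)^2\le4\epsilon^2(Uy)\T J_0Uy=4\epsilon^2\min_b\{\|Uy-Wb\|^2+\|b\|^2\}.
\]
The choice $b=\Omega Ry$ shows that the minimum has mean at most $|y|^2$. Also $\E\,\mathcal E(0,Rf(R)y)^2=y\T Rf(R)^2y\le\epsilon^2|y|^2$. By the Weierstrass theorem, for any $\epsilon>0$ the function $F$ is a polynomial plus such an $f$. Together with \eqref{res} for $x=0$, this yields a sequence $\epsilon_N\to0$ such that, for every fixed $y$,
\begin{equation}\label{two}
\E1_{\mathcal G}\big\{\mathcal E(JF(J)Uy,RF(R)y)^2+\mathcal E(JKVy,R\Omega y)^2\big\}\le\epsilon_N|y|^2 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} The definition of $F$ gives $A=I+\Omega^{1/2}R\{F(R)-\Omega\}\Omega^{1/2}$. For a fixed vector $u$, put
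\[
y=\Omega^{1/2}u,\qquad w=J\{F(J)U-KV\}y,\qquad z=R\{F(R)-\Omega\}y .
\]
Then $(\widetilde A-A)u=\Omega^{1/2}(U\T w-z)$, so $\|\Omega^{1/2}(\widetilde A-A)u\|\le\mathcal E(w,z)$, which is controlled by \eqref{two}.

The matrix $\widetilde A\T$ is handled in the same way. Indeed, the term $Z_1\T JF(J)Z_1$ is symmetric, and the transpose of $Z_1\T JKZ_2$ is $Z_2\T(I+K\T K)^{-1}K\T Z_1$, which is the same expression with the two subsamples interchanged. Let $\mathcal G'$ be the intersection of $\mathcal G$ with its counterpart under this interchange. Then $P(\mathcal G')\to1$ and
\begin{equation}\label{col}
\E1_{\mathcal G'}\|\Omega^{1/2}(\widehat A-A)u\|^2\le C\epsilon_N|\Omega^{1/2}u|^2 .
\end{equation}
Take $u=\Omega^{1/2}e_j$ and sum over $j$. Since $\sum_j|\Omega e_j|^2=v^2$, the first assertion follows.

For $u=\theta$, the inequality $R^{1/2}\preceq\sqrt2(I+\Omega)^{-1}$ gives
\[
|y|^2=\theta\T\Omega R\theta\le\sqrt2\,\|\Omega R^{1/2}\|\,\Delta_1\le\sqrt2\min(1,v)\,\Delta_1 .
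\]
So \eqref{col} gives the second assertion. Finally write $y=y_0+\Omega y_1$ with $y_0=Ry$ and $y_1=\Omega Ry$. The norms of $y_0$, $y_1$ and $z$ are at most $C|y|$, and
\[
\theta\T(\widehat A-A)\theta=(Uy_0)\T(w-Uz)+y_0\T(U\T U-I)z+y_1\T(W\T w-\Omega z).
\]
By \eqref{two} and Lemma \ref{iso}(i), each term is $o_P(|y|^2)=o_P(\Delta_1)$. \qed

\section{Proofs of Theorems \ref{size} and \ref{power}}
For a symmetric matrix $M$ let $Q_M=g\T Mg-\tr M$, where $g\sim N(0,I)$. Let $c_\alpha(M)$ be its upper $\alpha$ quantile.

\begin{lemma}\label{lind}
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ standard, let $\|M\|_F,\|\eta\|\le L$, and put
\[
S_m=m^{-1}\sum_{i\ne j}\zeta_i\T M\zeta_j+2m^{-1/2}\sum_i\eta\T\zeta_i .
\]
If the first three derivatives of $\varphi$ are bounded by $L$, then $|\E\varphi(S_m)-\E\varphi(Q_M+2\eta\T g)|\le C(\kappa,L)\,m^{-1/2}$.
\end{lemma}
\begin{proof}
Replace the $\zeta_i$ one at a time by independent $g_i\sim N(0,I)$. At step $i$ the statistic is affine in the $i$th vector, with a coefficient vector $t_i$ that is independent of it. A standard vector satisfies $\E\|M\zeta\|^4\le\kappa\|M\|_F^4$, and the normalized sum of the other $m-1$ vectors is standard. Hence $\E\|t_i\|^3\le Cm^{-3/2}$. The first two moments of $\zeta_i$ and $g_i$ agree, so by Taylor's formula each step costs $O(m^{-3/2})$. After the last step the statistic is $Q_M+2\eta\T g$, with $g=m^{-1/2}\sum g_i$, minus $m^{-1}\sum(g_i\T Mg_i-\tr M)$. The latter has mean zero and variance $2\|M\|_F^2/m$.
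\end{proof}

The covariance matrix of $Y_i$ is $H\operatorname{diag}\{n_l\Sigma_l/(mb_l)\}H$, which lies between $\Omega$ and $N(N-4r-m)^{-1}\Omega$. We may therefore write $Y_i=\theta/\sqrt m+\Omega^{1/2}\Gamma\zeta_i$, where the $\zeta_i$ are standard, $\Gamma$ is symmetric, and $\|\Gamma-I\|\to0$ if $r=o(N)$. Condition on $Z_1,Z_2$ and put
\[
M=\Gamma\Omega^{1/2}\widehat A\Omega^{1/2}\Gamma,\qquad\eta=\Gamma\Omega^{1/2}\widehat A\theta,\qquad\tau=\theta\T\widehat A\theta .
\]
Then
\begin{equation}\label{kern}
Y_i\T\widehat AY_j=\zeta_i\T M\zeta_j+m^{-1/2}\eta\T(\zeta_i+\zeta_j)+\tau/m .
\end{equation}
Define $\widehat\sigma_\gamma^2$ as in Section 3.2, for any filter. It is the variance of $T_\gamma(\varepsilon)$ under uniform random signs. Conditionally on $Z_1,Z_2$,
\begin{equation}\label{mom}
\begin{gathered}
\E T_\gamma=(1-1/m)\tau,\qquad\operatorname{Var}T_\gamma\le2\|M\|_F^2+4\|\eta\|^2,\\
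\E\widehat\sigma_\gamma^2\le2\|M\|_F^2+4\|\eta\|^2/m+2\tau^2/m^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{flip}
Fix $L>1$. Uniformly over $1/L\le\|M\|_F\le L$ and $\|\eta\|,|\tau|\le L$, the conditional probability that $\widehat p_\gamma\le\alpha$ is
\[
P\{Q_M+2\eta\T g+\tau>c_\alpha(M)\}+o(1).
\]
This expression changes by $o(1)$ if $M$ (in Frobenius norm), $\eta$ and $\tau$ change by $o(1)$.
\end{lemma}
\begin{proof}
Take any sequence of such triples. Passing to a subsequence, we may assume that $Q_M$ and $Q_M+2\eta\T g+\tau$ converge in law, with limiting distribution functions $\Psi_0$ and $\Psi_1$. By Carbery and Wright (2001), a nonconstant Gaussian polynomial $Q$ of degree at most two satisfies $\sup_xP\{|Q-x|\le\epsilon\sqrt{\operatorname{Var}Q}\}\le C\sqrt\epsilon$ with $C$ absolute. Hence $\Psi_0$ and $\Psi_1$ are continuous.

For small $\epsilon>0$ put $x=c_{\alpha+\epsilon}(M)$ and $x'=c_{\alpha-\epsilon}(M)$. Let $\varphi$ rise linearly from $0$ at $x$ to $1$ at $x'$, and be constant on either side. The Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give
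\[
(\alpha-\epsilon)(1-\alpha-\epsilon)\le\operatorname{Var}\varphi(Q_M)\le\frac{\E\|2Mg\|^21\{x<Q_M<x'\}}{(x'-x)^2}\le\frac{C\sqrt\epsilon}{(x'-x)^2}.
\]
So $x'-x\le C\epsilon^{1/4}$. It follows that $\Psi_0$ has a unique upper $\alpha$ quantile $c_*$, and that $c_\alpha(M)\to c_*$.

By Lemma \ref{lind}, $T_\gamma$ converges in law to $\Psi_1$. For random signs, the last two terms of \eqref{kern} contribute $O(m^{-1/2})$ to $T_\gamma(\varepsilon)$ in $L^2$. If $\varepsilon,\varepsilon'$ are independent sign vectors, then $(\varepsilon_i\zeta_i,\varepsilon_i'\zeta_i)$ is standard with constant $4\kappa$. Applying Lemma \ref{lind} with the matrices $\operatorname{diag}(sM,s'M)$ shows, through characteristic functions, that $(T_\gamma(\varepsilon),T_\gamma(\varepsilon'))$ converges in law to $\Psi_0\otimes\Psi_0$.

As in Hoeffding (1952), the randomization distribution function at each point $x$ then has mean tending to $\Psi_0(x)$ and variance tending to zero. It therefore converges to $\Psi_0$ uniformly, in probability. Thus $\widehat p_\gamma=1-\Psi_0(T_\gamma)+o_P(1)$, and both probabilities in the lemma tend to $1-\Psi_1(c_*)$. A perturbation of size $o(1)$ leaves $\Psi_0$ and $\Psi_1$ unchanged.
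\end{proof}

\noindent\emph{Proof of Theorem \ref{size}.} Under $H_0$ we have $\eta=0$ and $\tau=0$. If $M=0$, then $\widehat p_\gamma=1$. Otherwise rescale $\widehat A$ so that $\|M\|_F=1$, which does not change $\widehat p_\gamma$, and apply Lemma \ref{flip}. Under symmetry, the conditional law of $(Y_1,\dots,Y_m)$ is invariant under sign changes, so $\widehat p_\gamma$ is a valid randomization $p$-value. \qed

\medskip\noindent\emph{Proof of Theorem \ref{power}.} Put $M_0=\Omega^{1/2}A\Omega^{1/2}$, $\eta_0=\Omega^{1/2}A\theta$ and $\tau_0=\theta\T A\theta$. Then $\pi(\theta)=P\{Q_{M_0}+2\eta_0\T g+\tau_0>c_\alpha(M_0)\}$, and
\begin{equation}\label{eta}
\|M_0\|_F^2=\sigma^2/2,\qquad\|\eta_0\|^2\le\tau_0\max_j\beta_j\le\tau_0\sigma .
\end{equation}
By passing to subsequences it suffices to treat two cases.

Suppose that $\tau_0=O(\sigma)$. By Lemma \ref{key} and (B3), each of $\|M-M_0\|_F$, $\|\eta-\eta_0\|$ and $|\tau-\tau_0|$ is $o_P(\sigma)$. After division by $\sigma$, Lemma \ref{flip} gives \eqref{oracle}.

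Suppose that $\tau_0/\sigma\to\infty$. The same results give $\tau/\tau_0\to1$ in probability, $\|M\|_F=O_P(\sigma)$ and $\|\eta\|^2=O_P(\sigma\tau_0)$. By \eqref{mom}, $T_\gamma/\tau_0\to1$ and $\widehat\sigma_\gamma/\tau_0\to0$ in probability. Chebyshev's inequality gives $\widehat p_\gamma\le\widehat\sigma_\gamma^2/T_\gamma^2$ when $T_\gamma>0$, and it also gives $\pi(\theta)\to1$. So both sides of \eqref{oracle} tend to one.

Under \eqref{flat}, $Q_{M_0}/\sigma$ is asymptotically $N(0,1)$ by Lyapunov's theorem. By \eqref{eta}, $\|\eta_0\|=o(\sigma)$ in the first case. This proves the normal formula in that case, and in the second case the formula tends to one. \qed

\section{Proof of Theorem \ref{lower}}
\noindent\emph{Part (i).} Let $\E_0$ refer to $\mu_1=\dots=\mu_k=0$. Under this law, $G=H(\sqrt{n_l}\,\overline X_l)_l=\sum_j\sqrt{\omega_j}\,g_je_j$ with independent standard normal $g_j$. For $\theta\in\Theta_h$ choose
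\[
(\sqrt{n_l}\,\mu_l)_l=\operatorname{diag}(\Sigma_1,\dots,\Sigma_k)H\Omega^+\theta,
\]
where $\Omega^+$ is the Moore--Penrose inverse. These means have signal $\theta$, and the likelihood ratio of the whole sample is $\exp(\theta\T\Omega^+G-\theta\T\Omega^+\theta/2)$. Its average over $\Theta_h$ is
\[
\mathcal L=\prod_je^{-u_j/2}\cosh(\sqrt{u_j}\,g_j).
\]
Here $\max_j u_j\to0$ and $\sum_j u_j^2=2h^2$. Put $S=\sum_j\beta_j(g_j^2-1)/\sigma$, which is asymptotically $N(0,1)$. From $\log\cosh x=x^2/2-x^4/12+O(x^6)$ we obtain $\log\mathcal L=hS-h^2/2+o_P(1)$. Both $\mathcal L$ and $e^{hS}$ have bounded second moments for large $N$, so $\E_0|\mathcal L-e^{hS-h^2/2}|\to0$.

Let $\phi^*=1\{S>\xi_\alpha\}$. Then $\E_0\phi^*\to\alpha$ and $\E_0\phi^*\mathcal L\to\Phi(-\xi_\alpha+h)$. For any test $\phi$ with $\E_0\phi\le\alpha+o(1)$, the Neyman--Pearson argument gives
\begin{equation}\label{np}
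\Phi(-\xi_\alpha+h)-\E_0\phi\mathcal L\ \ge\ e^{-h^2/2}\,\E_0\big\{|\phi^*-\phi|\,|e^{hS}-e^{h\xi_\alpha}|\big\}-o(1).
\end{equation}
Since $\E_0\phi\mathcal L$ is the average power over $\Theta_h$, this proves (i). It also shows that a test whose average power is at least $\Phi(-\xi_\alpha+h)-o(1)$ must satisfy $\E_0|\phi-\phi^*|\to0$.

\medskip\noindent\emph{Part (ii).} We construct a class on which the data cannot determine $\phi^*$. Choose $\omega,\omega'>0$ with $a(\omega)\ne a(\omega')$, and let $t=\lfloor cN/2\rfloor$ and $p=2t$. For a $t\times t$ matrix $B$ let
\[
\Sigma_B=\begin{pmatrix}\omega I&\omega B\T\\ \omega B&\omega'I+\omega BB\T\end{pmatrix}.
\]
This is the covariance matrix of $(x,Bx+x')$ for independent $x\sim N(0,\omega I)$ and $x'\sim N(0,\omega'I)$. Put $\mathcal S_N=\{\Sigma_B:\|B\|\le3s\}$, where $s>0$ is a small constant. The constants below do not depend on $s$.

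The nonzero eigenvalues of $\Omega$ are those of $\Sigma_B$, so $d\le p\le cN$. The singular value decomposition of $B$ splits $\Sigma_B$ into $2\times2$ blocks with determinant $\omega\omega'$ and trace $\omega+\omega'+O(s^2)$. Each block thus has eigenvalues $\omega+O(s^2)$ and $\omega'+O(s^2)$. Hence $\sigma=\sigma_0\{1+O(s^2)\}$, where $\sigma_0\asymp\sqrt t$ is the value at $B=0$. In particular $v=O(\sigma)$ and \eqref{flat} hold uniformly. Comparing $a$ with its affine interpolant at $\omega$ and $\omega'$ gives, for a constant $c_0\ne0$,
\begin{equation}\label{aff}
\|a(\Sigma_B)-A_B\|=O(s^2),\qquad A_B=\begin{pmatrix}a(\omega)I&c_0B\T\\c_0B&a(\omega')I\end{pmatrix}.
\end{equation}

Identify $G$ with $\sqrt{N/2}\,(\overline X_1-\overline X_2)=(G_1,G_2)$. The statistic $S$ of part (i) becomes
\[
S_B=\big[G\T a(\Sigma_B)G-\tr\{a(\Sigma_B)\Sigma_B\}\big]/\sigma .
\]
Suppose that tests $\phi$ with the stated size and power exist. On $\Theta_1$ we have $\pi(\theta)\to\Phi(-\xi_\alpha+1)$. Applying \eqref{np} along arbitrary sequences of matrices $B$, we obtain
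\begin{equation}\label{agree}
\sup_{\|B\|\le3s}\E_{0}\big|\phi-1\{S_B>\xi_\alpha\}\big|\to0 ,
\end{equation}
where the expectation is taken under covariance matrix $\Sigma_B$.

Now let $B$ have independent $N(0,s^2/t)$ entries and, given $B$, let all observations be $N(0,\Sigma_B)$. Then $P(\|B\|\le3s)\to1$ and $\|B\|_F^2=s^2t+O_P(1)$. There are constants $c_1,c_2$ with $\tr(A_B\Sigma_B)=c_1t+c_2\|B\|_F^2$. Define
\[
\overline S=(G\T A_BG-c_1t-c_2s^2t)/\sigma_0 .
\]
A centred quadratic form in $G$ whose matrix has operator norm $O(s^2)$ has $L^4$ norm $O(s^2\sqrt t)$. So \eqref{aff}, the expansion of $\sigma$ and Markov's inequality give
\begin{equation}\label{close}
P(|S_B-\overline S|>s)\le Cs^4+o(1).
\end{equation}

Let $x_1,\dots,x_{2N}$ be the first halves of the observations. Given the data, the rows of $B$ are independent and normal with covariance matrix $(ts^{-2}I+\sum_ix_ix_i\T/\omega')^{-1}$. With probability tending to one, $\|\sum_ix_ix_i\T\|\le Ct$ and $\|G_1\|^2\asymp\|G_2\|^2\asymp t$. On this event, and for small $s$, that covariance matrix lies between $s^2I/(2t)$ and $s^2I/t$. Given the data, $\overline S$ depends on $B$ only through the term $2c_0G_2\T BG_1/\sigma_0$. It is therefore conditionally normal, and on this event its standard deviation lies between $s/C$ and $Cs$.

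Put
\[
p_\pm=P\{\pm(\overline S-\xi_\alpha)>s\mid\text{data}\},\qquad
p_0=P\{|\overline S-\xi_\alpha|\le2s\mid\text{data}\}.
\]
Let $y\ge0$ be the distance from the conditional mean of $\overline S$ to $\xi_\alpha$, measured in conditional standard deviations. On the above event, $\min(p_+,p_-)\ge\Phi(-y-C)$ and $p_0\le\Phi(-y+2C)$. The ratio $\Phi(-y-C)/\Phi(-y+2C)^2$ is positive and continuous, and it tends to infinity with $y$. Hence $\min(p_+,p_-)\ge c_3p_0^2$ for some $c_3>0$.

Since $S_B$ is asymptotically $N(0,1)$, \eqref{close} gives $\E p_0\ge c_4s-o(1)$ for some $c_4>0$ and all small $s$. Using \eqref{close} again, and then Jensen's inequality,
\[
\E\big|\phi-1\{S_B>\xi_\alpha\}\big|\ge\E\{(1-\phi)p_++\phi p_-\}-Cs^4-o(1)\ge c_3c_4^2s^2-Cs^4-o(1).
\]
For small fixed $s$ this contradicts \eqref{agree}. \qed

\section{Proof of Theorem \ref{adapt}}
Theorem \ref{power} with $\gamma=0$ gives (ii), and it shows that the component $\widehat p_0\le\alpha$ has size $\alpha+o(1)$.

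For (i), assume $H_0$, condition on $Z_1,Z_2$ and fix $\gamma\in\mathcal D$. If $M=0$, this component does not reject. Otherwise normalize so that $\|M\|_F=1$. Since $\E(\zeta_1\T M\zeta_2)^4\le\kappa^2$, the statistic $\widehat\sigma_\gamma^2$ has mean $2(1-1/m)$ and variance $O(1/m)$. Hence $P(\widehat\sigma_\gamma<1)=O(1/m)$. The chi-square moment generating function gives $\E e^{Q_M/4}\le e^{1/8}$. Lemma \ref{lind}, applied to a smooth step of width one, now yields
\[
P(T_\gamma>12\,\widehat\sigma_\gamma\log\log N)\le P(Q_M>12\log\log N-1)+Cm^{-1/2}\le C(\log N)^{-3}.
\]
Since $\mathcal D$ has $O(\log^2N)$ elements, (i) follows from a union bound.

For (iii) we may again pass to subsequences. If $\gamma\|\Omega\|_F\le1$, then $v\ge\|\Omega\|_F/\sqrt2$ and $\|\theta\|^2\ge\Delta_\gamma$. So $\|\theta\|^2/\|\Omega\|_F\to\infty$, and (ii) gives the result.

Otherwise round $\gamma$ up to a power of two. This changes $d$, $v$ and $\Delta_\gamma$ by bounded factors. The variable $\|Z_1Z_2\T\|_F^2/\|\Omega\|_F^2$ has mean one and variance $O(1/r)$, so $P(\gamma\in\mathcal D)\to1$. For the ridge filter, $\tau_0=\Delta_\gamma$ and $\sigma\asymp v$. Lemma \ref{key}, \eqref{mom} and \eqref{eta} then give
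\[
T_\gamma=\{1+o_P(1)\}\Delta_\gamma,\qquad\widehat\sigma_\gamma=O_P(v+\Delta_\gamma/m)=o_P(\Delta_\gamma/\log\log N).
\]
Hence this component rejects with probability tending to one. \qed

\end{document}
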